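\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\alph*)}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\O}{\mathcal{O}}
\biboptions{authoryear}

\begin{document}
\begin{frontmatter}
\title{Multi-parametric minimum spanning trees -- Beyond the arrangement bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we bound the number of minimum spanning trees that are needed when the $m$ edge weights of a graph are linear in a fixed number $p$ of parameters.
The arrangement of all separating hyperplanes gives the known bound $\O(m^{2p})$.
We prove that $\O(m^{2p-cp/\log(2p)})$ trees suffice for every connected graph, where $c>0$ is a small absolute constant.
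The saving in the exponent thus grows almost linearly with the number of parameters.
For simple planar graphs, we obtain the bound $\O(m^{15p/8}\log^{p/2}m)$.
The first result follows from a counting theorem for matroids whose parameter space can be covered by few simplices in each of which the optimal bases almost coincide, and from a proof that all graphs admit such covers.
Both bounds carry over to the extreme supported points of the multi-objective minimum spanning tree problem.
For sufficiently many objectives, they lower the known worst-case running time of the weight set decomposition.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Matroids are the set systems on which the greedy algorithm is exact, and the spanning trees of a graph are their best-known example.
If the weights of the $m$ elements are linear in $p$ parameters, the parameter space splits into convex regions, each with its own minimum weight basis.
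The number of regions is the size of a solution of the multi-parametric problem.
It also bounds the number of extreme supported non-dominated points for $p+1$ objectives, cf.\ \cite{nemesch}.

For one parameter, this number has a long history.
For a graph with $n$ nodes, \cite{gusfield} proved the bound $\O(m\sqrt n)$, and \cite{dey} improved it to $\O(mn^{1/3})$.
Lower bounds for matroids and for graphs are due to \cite{epp98,epp23}.

Several edge weights were studied by \cite{ganley}.
For $p$ parameters, the standard bound is $\O(m^{2p})$, the number of cells cut out by the hyperplanes on which two weights agree.
It appears in the work of \cite{onn} on convex matroid optimization and of \cite{seipp} on multi-objective spanning trees.
\cite{hr} visit all these cells at the cost of one independence test each, which takes $\O(m^{2p}\log n)$ time for graphs, and they obtain $\O(m^{2p-2}\log n)$ time for the weight set decomposition with $p$ objectives.
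The recent polyhedral framework of \cite{michini} yields the same exponent $2p$.
Applying Dey's bound on each line of the arrangement gives the exponent $2p-2/3$.
To our knowledge, no saving that grows with $p$ was known, not even for planar graphs.

This article provides such a saving for all graphs.
We show that there are
$$\O\bigl(m^{2p-cp/\log(2p)}\bigr)$$
regions, for an absolute constant $c>0$ and arbitrary linear weights (Theorem~\ref{thm:graphs}).
Hence, for large $p$, every method that enumerates the arrangement can exceed the worst-case output size by a factor of $m^{\Omega(p/\log p)}$.
The constant $c$ is small, so this theorem beats the exponent $2p-2/3$ only for large $p$.
For simple planar graphs, we prove the bound $\O(m^{15p/8}\log^{p/2}m)$ (Theorem~\ref{thm:planar}), which does so for all $p\geq6$.
We do not claim that these exponents are tight, and for arbitrary matroids our saving requires a covering hypothesis.

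The difficulty is that one-parametric bounds do not multiply.
The vertices of the decomposition might gather in small clusters, so scattered that no line meets many of them.
We show that, if there were too many vertices, a typical vertex would be enclosed by many basis changes in every direction.
For graphs, on the other hand, we find few simplices in each of which all but a polynomially small fraction of the tree is fixed.
Walking from a vertex into its simplex then causes few basis changes, which is a contradiction.

Several ingredients go back to earlier work.
Contracting edges that are optimal on a whole parameter range is the idea of \cite{fse}, and planar divisions were used for parametric trees by \cite{aegh}.
Our simplices come from simulating a variant of the concurrent threads of \cite{chl}, with comparisons weighted in the manner of \cite{cole}.
Charging local minima to singular points is a technique from the theory of arrangements, cf.\ \cite{aronov,tagansky}.

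The article proceeds as follows.
Section~\ref{sec:prelim} fixes the notation and recalls the tools from computational geometry.
Section~\ref{sec:count} contains the counting theorem for matroids.
We apply our estimates to spanning trees in Section~\ref{sec:trees} and to the weight set decomposition in Section~\ref{sec:wsd}.

\section{Preliminaries}\label{sec:prelim}
Throughout, $p\geq1$ is fixed and $m$ is sufficiently large.
Unless called absolute, constants may depend on $p$.

\textbf{Multi-parametric matroids.}
Let $\M$ be a matroid with ground set $E$, $|E|=m$, and rank function $rk$.
A \emph{$d$-parametric instance} assigns to each $e\in E$ a weight $w(e,\lambda)=a_e+b_e^\top\lambda$, where $\lambda\in\R^d$.
The optimal value function maps $\lambda$ to the weight of a minimum weight basis.
Its \emph{regions} are the maximal $d$-dimensional polyhedra on which it is affine.
Restricting $\lambda$ to a parameter interval does not increase their number.

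The \emph{separating hyperplane} $h(e,f)$ is the set on which $e$ and $f$ have equal weight.
A \emph{tie} at $\lambda$ is a maximal set of at least two elements of equal weight.
We also use \emph{auxiliary hyperplanes}.
An instance is \emph{generic} if the separating hyperplanes of any $j$ pairs that form a forest on $E$, together with any $i$ auxiliary hyperplanes, meet in a flat of codimension $i+j$.
For $i+j>d$, this means that they have no common point.
Genericity can be achieved by an arbitrarily small perturbation, and auxiliary hyperplanes can be added and perturbed afterwards.

For a generic instance, we fix a simplex $\Delta$ whose interior meets all regions and contains all vertices of the arrangement of the separating hyperplanes.
The hyperplanes spanned by its facets are always among the auxiliary ones.

\textbf{Exchanges and walls.}
\begin{definition}
A tie $\{e,f\}$ of size two at $\lambda$ is an \emph{exchange} if the set $S$ of lighter elements satisfies
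$$rk(S+e)=rk(S+f)=rk(S+e+f)=rk(S)+1.$$
The \emph{wall} $W(e,f)\subseteq h(e,f)$ is the closure of the set of points at which $\{e,f\}$ is an exchange.
A point of $\R^d$ with $d$ exchanges is a \emph{simple vertex}.
By $N_d$, we denote the maximum number of simple vertices of a generic $d$-parametric instance on $\M$, and we set $N_0=1$.
\end{definition}
By the greedy algorithm, passing through a single separating hyperplane changes the minimum weight basis exactly if the pair is an exchange.
In that case, one element of the pair replaces the other.
At a point of $W(e,f)$, either $e$ and $f$ lie in a tie of size at least three, or $\{e,f\}$ is an exchange and the wall contains a neighborhood of the point in $h(e,f)$.

\textbf{Arrangements of hyperplanes.}
\begin{theorem}[\cite{cs}]\label{thm:cs}
Given $M$ hyperplanes in $\R^d$, a point $o$ on none of them, and $\nu\geq1$, at most $\O(M^{\lfloor d/2\rfloor}\nu^{\lceil d/2\rceil})$ vertices lie on exactly $d$ of the hyperplanes and are strictly separated from $o$ by at most $\nu$ of them.
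\end{theorem}
The next lemma is a standard form of the cutting lemma, cf.\ \cite{clarkson,meiser}.
We include the proof because the dependence on $d$ matters.
\begin{lemma}\label{lem:cut}
For every $\delta\in(0,1)$, there is a constant $C\geq1$, independent of $d$, with the following property.
Given finitely many weighted hyperplanes, any simplex in $\R^d$ can be subdivided into at most $(2d)^{Cd}$ simplices, the interior of each of which is met by at most a $\delta$-fraction of the total weight.
\end{lemma}
\begin{proof}
For two points, consider the set of hyperplanes that strictly separate them.
Since $s\geq d$ hyperplanes have at most $(2\mathrm{e}s/d)^d$ faces, these sets form a range space of VC-dimension at most an absolute constant times $d$.
By \cite{hw}, it has a $\delta/(d+1)^2$-net whose size $s$ is polynomial in $d$.
Cut the simplex by the net and take the barycentric subdivision.
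Its simplices correspond to flags of faces.
A flag is determined by $d$ hyperplanes in order and a side of each, so there are at most $(2(s+d+1))^d$ simplices.
A hyperplane meeting the interior of one of them strictly separates two of its vertices, which no hyperplane of the net does.
Summing over the pairs of vertices gives the claim.
\end{proof}

\section{Counting regions}\label{sec:count}
In this section, $\M$ is an arbitrary matroid.
We first reduce the problem to simple vertices and then prove the counting theorem.

\textbf{Reduction to simple vertices.}
Consider a generic $d$-parametric instance with $r$ auxiliary hyperplanes.
A \emph{corner} of type $(i,j;s_1,\dotsc,s_t)$ is a point that lies on $i$ auxiliary hyperplanes and has $j$ exchanges and ties of sizes $s_1,\dotsc,s_t\geq3$, where
$$i+j+\sum_{l=1}^t(s_l-1)=d.$$
By genericity, a corner has no further ties.
\begin{lemma}\label{lem:corners}
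A flat of dimension $j$ contains at most $N_j$ points that have $j$ exchanges whose hyperplanes meet the flat in a single point.
In particular, there are at most $r^im^{s_1+\dotsb+s_t}N_j$ corners of type $(i,j;s_1,\dotsc,s_t)$.
\end{lemma}
\begin{proof}
Restrict the weights to the flat and perturb them to a generic $j$-parametric instance.
At each point in question, the $j$ hyperplanes still meet in a nearby point, and each of the $j$ pairs keeps its set of lighter elements.
We thus obtain distinct simple vertices.
For the second claim, take the flat defined by the auxiliary hyperplanes and the large ties.
\end{proof}
\begin{lemma}\label{lem:regions}
If $x\geq m^{3/2}$ and $N_j\leq x^j$ for all $j\leq p$, then every $p$-parametric instance has $\O(x^p)$ regions.
\end{lemma}
\begin{proof}
Distinct regions have disjoint sets of bases that are optimal in their interior.
A small perturbation therefore does not decrease the number of regions, and we may assume genericity.
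Let $y$ be a vertex of the intersection of a region with $\Delta$.
Near $y$, the optimal basis changes only across the hyperplanes of the exchanges at $y$ and of pairs within the larger ties at $y$.
Together with the facets of $\Delta$ through $y$, these must determine $y$, so $y$ is a corner.
A corner lies in $\O(1)$ regions.
As $m^s\leq x^{s-1}$ for $s\geq3$, the claim follows from Lemma~\ref{lem:corners}.
\end{proof}
Given $x$ with $m^{3/2}\leq x\leq m^2$, choose $d\in\{0,\dotsc,p\}$ to maximize $N_d/x^d$.
If $d=0$, Lemma~\ref{lem:regions} applies.
Otherwise, we call a generic $d$-parametric instance with $N:=N_d$ simple vertices \emph{critical for $x$}.
It satisfies
\begin{equation}\label{eq:crit}
N\geq x^d\qquad\text{and}\qquad N_j\leq N/x^{d-j}\quad\text{for }0\leq j\leq d.
\end{equation}
To prove the bound $\O(x^p)$, it thus suffices to rule out critical instances.

A \emph{rail} is a maximal open segment in $\Delta$ along which $d-1$ fixed pairs are exchanges.
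By genericity, every other tie on a rail consists of two further elements and occurs at a single point, and no two such ties occur together.
The points at which such a tie is an exchange are the simple vertices on the rail.
Each simple vertex lies on $d$ rails.
\begin{lemma}\label{lem:rails}
An instance that is critical for $x$ has $\O(m^3N/x^2)$ rails.
\end{lemma}
\begin{proof}
A rail ends where it reaches the boundary of $\Delta$, where a third element joins one of its pairs, or where two of its pairs merge.
Its ends are thus corners, each shared by $\O(1)$ rails.
By Lemma~\ref{lem:corners}, there are $\O(N_{d-1}+m^3N_{d-2}+m^4N_{d-3})$ of them, where terms with a negative index are omitted.
Now apply \eqref{eq:crit}.
\end{proof}
We also need a local version of the argument of \cite{gusfield}.
\begin{lemma}\label{lem:segment}
Let a segment cross $\nu$ separating hyperplanes, one at a time and not at its ends.
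If the minimum weight bases along it have all but at most $\kappa$ of their elements in common, then it contains at most $8\sqrt{\kappa\nu\log_2(2m)}$ exchanges.
\end{lemma}
\begin{proof}
Let $\deg e$ be the number of crossings involving $e$, and let $\pi(e)$ be the position of $e$ in the sorting at the end of the segment.
If $e$ and $f$ cross, every element that ends between them has crossed one of them.
Hence $|\pi(e)-\pi(f)|\leq\deg e+\deg f$.

Place a token on each non-common element of the first basis and move it at each exchange.
A token always moves to an element of smaller slope, so its weight is a concave function.
Consequently, any two elements that it visits cross on the segment, and $\pi$ decreases along its path.

Let $\varepsilon>0$.
At most $\sum_e2\varepsilon\deg e=4\varepsilon\nu$ pairs satisfy $|\pi(e)-\pi(f)|\leq\varepsilon\max\{\deg e,\deg f\}$.
Among the other exchanges of one token, consider those with $D\leq|\pi(e)-\pi(f)|<2D$.
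Their elements have degree less than $2D/\varepsilon$, so all their positions lie in an interval of length $4D/\varepsilon$.
There are thus at most $4/\varepsilon$ of them.
Summing over the tokens and the powers of two $D\leq m$, we get at most $4\varepsilon\nu+4\kappa\log_2(2m)/\varepsilon$ exchanges.
Optimizing $\varepsilon$ completes the proof.
\end{proof}

\textbf{The counting theorem.}
\begin{theorem}\label{thm:count}
Fix $0<\gamma<1/8$.
Suppose that, for every $d\in\{1,\dotsc,p\}$ and every generic $d$-parametric instance on $\M$, the simplex $\Delta$ is a union of $\O(m^{d/4})$ full-dimensional simplices with the following property.
At the tie-free interior points of each of them, the minimum weight bases have all but at most $m^{1-8\gamma}$ of their elements in common.
Then every $p$-parametric instance on $\M$ has $\O(m^{(2-\gamma)p})$ regions.
\end{theorem}
For the proof, put
$$\theta=m^{-\gamma},\qquad x=\theta m^2,\qquad q=\frac{1}{\theta^3m},$$
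and suppose that a $d$-parametric instance is critical for $x$.

In each simplex of the cover, choose an interior point in general position.
Join every simple vertex $u$ to the chosen point $o$ of a simplex containing $u$.
The segment $(u,o]$ lies in the interior of that simplex and crosses separating hyperplanes one at a time.
We call $u$ \emph{free} if it crosses at least $m$ of them.
By Theorem~\ref{thm:cs} and \eqref{eq:crit}, only $\O(m^{d/4}m^{3d/2})=o(N)$ simple vertices are not free.

For a free vertex $u$, let $s(u)$ be the initial part of $[u,o]$ that ends just after the $m$-th crossing.
By Lemma~\ref{lem:segment}, it meets
\begin{equation}\label{eq:tau}
\O\bigl(\theta^4m\sqrt{\log m}\bigr)
\end{equation}
walls.
There are at most $m^{2d}$ segments $s(u)$, and each crosses $m$ of the fewer than $m^2$ separating hyperplanes.
A random choice therefore shows that $\O(m\log m)$ hyperplanes suffice to cross them all.
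We perturb these slightly and add them to the auxiliary hyperplanes, whose number becomes $r=\O(m\log m)$.

Fix a linear \emph{height} function $\varphi$ that is non-constant on every flat of positive dimension in the arrangement of all separating and auxiliary hyperplanes.
The $d$ hyperplanes through a simple vertex $v$ define $2^d$ open cones.
Let $K_v$ be the one that lies entirely above $v$.

Now sample every pair of elements independently with probability $q$.
Let $Z$ be the union of the auxiliary hyperplanes and the walls of the sampled pairs.
A point is \emph{singular} if it lies on an auxiliary hyperplane, or if it lies on the wall of a sampled pair that belongs to a tie of size at least three at this point.
Both $Z$ and the set of singular points are closed.

A simple vertex $v$ is \emph{sampled} if its $d$ pairs are.
Near such a vertex, $Z$ is the union of its $d$ hyperplanes, and there is no singular point.
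We say that a sampled vertex $v$ \emph{leaks} if the component of $\R^d\setminus Z$ containing the points of $K_v$ near $v$ has a singular point in its closure.
The next two lemmas contradict each other and thereby prove Theorem~\ref{thm:count}.

\begin{lemma}\label{lem:few}
The expected number of leaking vertices is $o(q^dN)$.
\end{lemma}
\begin{proof}
For a sampled vertex $v$, consider the set
$$P_v=\{\lambda\in K_v\colon (v,\lambda]\cap Z=\emptyset\},$$
which is open and contained in $\Delta$.
Let $h\in(\varphi(v),\infty]$ be such that the closure $\overline{P_v}$ has no singular point of height less than $h$.
We claim that $Q=P_v\cap\{\varphi<h\}$ is a component of $\{\varphi<h\}\setminus Z$.

The set $Q$ is open and connected.
Let $\lambda\in\overline Q$ with $\varphi(\lambda)<h$ and $\lambda\notin Z$.
The segment $(v,\lambda]$ lies in $\overline{P_v}$ below height $h$, so it has no singular point.
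Suppose that it meets a sampled wall.
If it crosses the wall transversally, so do all nearby segments from $v$, which contradicts $\lambda\in\overline Q$.
If it lies in the hyperplane of the wall, its intersection with the wall is both open and closed in the segment, which contradicts $\lambda\notin Z$.
Hence, the segment avoids $Z$.
In particular, it lies on none of the hyperplanes through $v$, so $\lambda\in Q$.
This proves the claim.

Let $v$ leak.
The claim with $h=\infty$ shows that $\overline{P_v}$ contains a singular point.
We charge $v$ to a lowest such point $y$ and apply the claim with $h=\varphi(y)$.
Then $Q$ is a component of $\{\varphi<\varphi(y)\}\setminus Z$, its closure contains $y$, and $v$ is the unique lowest point of its closure.
Different vertices charged to $y$ thus give different components.
Only $\O(1)$ hyperplanes pass through $y$, so $y$ receives $\O(1)$ charges.

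Consider the auxiliary hyperplanes through $y$ and those ties at $y$ that contain a sampled pair whose wall passes through $y$.
Let $X$ be the flat that they define.
Near $y$, both $Z$ and the set of singular points are invariant under translations along $X$.
If $X$ had positive dimension, a short downward translation along $X$ would keep the points of $Q$ near $y$ inside $Q$.
It would thus move $y$ to a lower singular point of $\overline{Q}$, which is impossible.

Hence, $y$ is a corner of some type $(i,j;s_1,\dotsc,s_t)$.
Each of its $j+t$ ties contains a sampled pair, and $i+t\geq1$ because $y$ is singular.
By Lemma~\ref{lem:corners} and \eqref{eq:crit}, the expected number of such corners is at most a constant times
$$q^{j+t}r^im^{s_1+\dotsb+s_t}\frac{N}{x^{d-j}}
=q^dN\Bigl(\frac{r}{qx}\Bigr)^i\prod_{l=1}^t\frac{m^3}{qx^2}\Bigl(\frac{m}{qx}\Bigr)^{s_l-3}.$$
Here, $r/(qx)=\O(\theta^2\log m)$, $m^3/(qx^2)=\theta$, and $m/(qx)=\theta^2$.
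Since $i+t\geq1$ and there are $\O(1)$ types, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:many}
The expected number of leaking vertices is $(1-o(1))q^dN$.
\end{lemma}
\begin{proof}
The expected number of sampled vertices is $q^dN$, so we only need the lower bound.
The segment $s(v)$ need not start in $K_v$.
We therefore first walk into $K_v$ along rails and then use the segment of another vertex.

Let $L_i=\lfloor\theta^3m/\log^i m\rfloor$ for $i=1,\dotsc,d+1$.
By \eqref{eq:tau}, each segment $s(u)$ meets $\O(L_{d+1})$ walls.
A \emph{labeled vertex} is a simple vertex whose pairs are assigned to slots $1,\dotsc,d$.
Let $v$ be a labeled vertex, let $h_1,\dotsc,h_d$ be its hyperplanes, and call the side of $h_i$ that contains $K_v$ positive.

For $a\in\prod_{i=1}^d\{1,\dotsc,L_i\}$, we define a walk $v=v_0,v_1,\dotsc,v_d$.
Slot $i$ of $v_{i-1}$ still holds the pair of $h_i$.
Follow the rail of the other $d-1$ pairs into the positive side of $h_i$, up to the $a_i$-th next simple vertex $v_i$.
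The new pair of $v_i$ takes slot $i$.
Each step goes up or down with respect to $\varphi$, and given $a_i$ and this direction, it can be reversed uniquely.
For fixed $a$, each map $v\mapsto v_i$ is thus at most $2^d$-to-one.

A step fails if the rail ends too early.
By Lemma~\ref{lem:rails}, this can happen at only $\O(L_1m^3N/x^2)=\O(\theta N)$ labeled vertices.
Moreover, only $o(N)$ labeled vertices are not free.
Hence, for each $a$, all but $o(N)$ of the walks are completed and end in a free vertex.
For these, let $\Gamma(v,a)$ be the walk followed by $s(v_d)$.

We call this path \emph{valid} if, for each $i$, the wall of the $i$-th pair of $v$ does not meet the part of the path from $v_i$ on.
To count violations for an index $i$, fix the labeled vertex $v_i$, the directions of all steps, and all entries of $a$ other than $a_i$.
This determines the part from $v_i$ on, which meets $\O(L_{i+1})$ walls.
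Each value of $a_i$ then determines at most one $v$.
Different values give different $i$-th pairs, since the rail crosses each hyperplane at most once.
So only $\O(L_{i+1})=o(L_i)$ values cause a violation.
In total, $o(NL_1\dotsm L_d)$ of the paths are not valid.
Therefore, all but $o(N)$ simple vertices have a valid path.

Fix such a vertex $v$ and a valid path $\Gamma$, and condition on $v$ being sampled.
The path meets $\O(L_1)$ walls other than those of $v$.
With probability $1-\O(qL_1)=1-o(1)$, none of them is sampled.
In this case, translate $\Gamma$ by a sufficiently short vector that moves $v$ into $K_v$.

Up to $v_i$, the path $\Gamma$ lies on $h_i$ or on its positive side, so this part of the translate avoids $h_i$.
From $v_i$ on, $\Gamma$ has positive distance from the wall of the $i$-th pair.
It also has positive distance from the sampled walls that do not belong to $v$.
The translate thus avoids all sampled walls, but it still crosses an auxiliary hyperplane.
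The first point at which it meets one shows that $v$ leaks.
\end{proof}

\section{Application 1: Multi-parametric minimum spanning trees}\label{sec:trees}
In this section, $\M$ is the graphic matroid of a connected graph $G=(V,E)$.

\textbf{Arbitrary graphs.}
We construct the cover required by Theorem~\ref{thm:count} by running Bor\r{u}vka's algorithm for all points of a simplex at once.
A subdivision step can decide only a constant fraction of the pending comparisons, while components may have many outgoing edges.
As in \cite{chl}, we therefore narrow down the candidates for each round long before it takes place.

\begin{theorem}\label{thm:cover}
There is an absolute constant $C\geq1$ such that the following holds for every generic $d$-parametric instance on $G$.
Let $n_i=2m(3/4)^i$, and let $T\geq0$ be an integer with $n_T\geq1$.
Then $\Delta$ can be subdivided into at most $(2d)^{CdT}$ simplices, each with a spanning forest of at most $n_T$ components that is contained in the minimum spanning tree at all its tie-free interior points.
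\end{theorem}
\begin{proof}
We subdivide in stages $i=0,\dotsc,T-1$, using Lemma~\ref{lem:cut} with $\delta=2^{-103}$, and treat each resulting simplex separately.
A simplex at stage $i$ has a forest $F_i$ as in the statement, with at most $n_i$ components.
We start with $F_0=\emptyset$ and maintain $F_i\subseteq F_{i+1}$.
Once $F_i$ is a spanning tree, we stop.
A comparison of two edges is \emph{decided} if their separating hyperplane misses the interior of the current simplex.

\emph{Batches.}
A \emph{gap} is a number $g\in\{0,1,2,4,8,\dotsc\}$.
We write $g^+$ for the next larger gap and $a=g+1$, so that $g^+\leq2a$.
For each $j<T$ and each gap $g$, we define a set $E_{j,g}$ of candidate edges with
\begin{equation}\label{eq:cand}
|E_{j,g}|\leq64^gn_j.
\end{equation}
For $g>j$, we set $E_{j,g}=E$, which satisfies \eqref{eq:cand}.
For $g\leq j$, the set is produced by \emph{batch} $(j,g)$, which is opened at stage $j-g$.
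Batch $(j,g^+)$ is closed at the beginning of stage $j-g$, and batch $(j,0)$ at the beginning of stage $j+1$.
Thus, batch $(j,g)$ stays open for at least $a/3$ subdivision steps.

When batch $(j,g)$ is opened, let $L(A)$, for each component $A$ of $F_{j-g}$, be the set of edges of $E_{j,g^+}$ that leave $A$.
By \eqref{eq:cand}, these sets have total size at most $2\cdot2^{12a}n_j$.
If $|L(A)|>2^{16a}$, then $A$ \emph{fails}, which happens for at most $2\cdot2^{-4a}n_j$ components.
Every other component posts all comparisons within $L(A)$.
This makes at most $2^{28a}n_j$ comparisons, and we give each the weight $2^{-30a}/n_j$.

When the batch is closed, a component also fails if one of its comparisons is undecided, and the comparisons of the batch are discarded.
For a component $A$ that has not failed, the sorting of $L(A)$ is now fixed.
It selects from $L(A)$ the lightest edge to each other component of $F_{j-g}$, and it keeps the $32^g$ lightest selected edges, or all of them if there are fewer.
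The kept edges form $E_{j,g}$.
As $n_{j-g}\leq2^gn_j$, the bound \eqref{eq:cand} holds.

\emph{Subdivision.}
At each stage, after opening the new batches, we apply Lemma~\ref{lem:cut} to the weighted comparisons of all open batches.
In each new simplex, we drop the decided comparisons and multiply the remaining weights by $2^{102}$.
At most one batch per gap is opened at a stage, which adds weight at most $\sum_{a\geq1}4^{-a}<1/2$.
By induction, the total weight is at most $1$ before each subdivision and at most $1/2$ afterwards.

When batch $(j,g)$ is closed, each of its undecided comparisons has weight at least $2^{34a-30a}/n_j$.
There are thus at most $2^{-4a}n_j$ of them.
Altogether, at most $3\cdot2^{-4a}n_j$ components fail in this batch.

\emph{Growing the forest.}
We form $F_{j+1}$ right after closing batch $(j,0)$.
Call a component $Q$ of $F_j$ \emph{good} if, for every gap $g\leq j$, it consists of at most $32^g$ components of $F_{j-g}$, none of which fails in batch $(j,g)$.
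The size condition is void for $g=0$, and for $g\geq1$ it is violated by at most $n_{j-g}/32^g\leq16^{-g}n_j$ components.
The number of components that are not good is therefore at most
$$\sum_{g\geq1}16^{-g}n_j+3\sum_{a\geq1}16^{-a}n_j=\frac{4}{15}n_j<\frac{n_j}{2}.$$

Let $Q$ be good, let $\lambda$ be a tie-free interior point of the current simplex, and let $e$ be the lightest edge leaving $Q$ at $\lambda$.
We show $e\in E_{j,g}$ by downward induction on the gap $g$.
For $g>j$, this is trivial.
Otherwise, let $A\subseteq Q$ be the component of $F_{j-g}$ that $e$ leaves, so that $e\in L(A)$ by induction.
All lighter edges of $L(A)$ have both ends in $Q$.
They lead to fewer than $32^g$ components, and none of them leads to the same component as $e$.
Hence, $A$ keeps $e$.

For $g=0$, this shows that $e$ is the single edge kept by $Q$.
It thus does not depend on $\lambda$, and it belongs to the minimum spanning tree by the cut rule.
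We obtain $F_{j+1}$ by adding these edges for all good components.
Each edge is chosen at most twice, so at most $(n_j+n_j/2)/2=n_{j+1}$ components remain.
\end{proof}

\begin{theorem}\label{thm:graphs}
There is an absolute constant $c>0$ such that, for every fixed $p\geq1$, the $p$-parametric minimum spanning tree problem on a connected graph with $m$ edges has $\O(m^{2p-cp/\log(2p)})$ regions.
\end{theorem}
\begin{proof}
With $C$ from Theorem~\ref{thm:cover}, let
$$\gamma=\frac{\log(4/3)}{32C\log(2p)}<\frac18
\qquad\text{and}\qquad T=\bigl\lceil\log_{4/3}(2m^{8\gamma})\bigr\rceil.$$
Then $1\leq n_T\leq m^{1-8\gamma}$, and $(2d)^{CdT}=\O(m^{d/4})$ for all $d\leq p$.
Theorem~\ref{thm:cover} thus verifies the hypothesis of Theorem~\ref{thm:count}.
\end{proof}

\textbf{Planar graphs.}
In a planar graph, one fixed set of comparisons determines most of the tree, and we can count directly on the rails.
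We use the division theorem of \cite{fred}.
For $1\leq\rho\leq m$, the edges of a simple connected planar graph can be partitioned into $\O(m/\rho)$ pieces of $\O(\rho)$ edges each, such that only $\O(m/\sqrt\rho)$ \emph{boundary nodes} belong to more than one piece.

\begin{theorem}\label{thm:planar}
For every fixed $p\geq1$, the $p$-parametric minimum spanning tree problem on a simple connected planar graph with $m$ edges has $\O(m^{15p/8}\log^{p/2}m)$ regions.
\end{theorem}
\begin{proof}
Let $x=Km^{15/8}\sqrt{\log m}$ for a large constant $K$, and suppose that a $d$-parametric instance is critical for $x$.
Take a division with $\rho=m^{3/4}$.
Call a pair of edges \emph{local} if both lie in the same piece.
There are $\O(m^{7/4})$ local pairs and $\O(m^{5/8})$ boundary nodes.

For a tie-free point $\lambda$, identify the boundary nodes within each piece, and let $F(\lambda)$ be the union of the minimum spanning trees of the resulting graphs.
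A set of non-boundary nodes of a piece has the same outgoing edges there as in $G$.
By the cut rule, $F(\lambda)$ is therefore part of the minimum spanning tree of $G$, and it lacks only $\O(m^{5/8})$ edges of this tree.
Crossing one separating hyperplane removes at most one edge from $F(\lambda)$, and does so only if the pair is local.

Let a rail $R$ be crossed by $\nu_R$ separating hyperplanes, of which $\mu_R$ belong to local pairs.
Shorten the rail slightly and translate it off its $d-1$ hyperplanes.
This preserves its crossings and the exchanges among them.
Lemma~\ref{lem:segment} then applies with $\kappa_R=\O(m^{5/8})+\mu_R$.
By Lemma~\ref{lem:corners}, each separating hyperplane crosses at most $N_{d-1}\leq N/x$ rails.
Together with Lemma~\ref{lem:rails}, this gives
$$\sum_R\nu_R\leq\frac{m^2N}{x},\qquad
\sum_R\kappa_R=\O\Bigl(\frac{m^{29/8}N}{x^2}+\frac{m^{7/4}N}{x}\Bigr)=\O\Bigl(\frac{m^{7/4}N}{x}\Bigr).$$
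Every simple vertex lies on a rail, so the Cauchy--Schwarz inequality yields
$$N\leq8\sqrt{\log_2(2m)}\sum_R\sqrt{\kappa_R\nu_R}=\O\Bigl(\frac{m^{15/8}\sqrt{\log m}}{x}N\Bigr)=\O(N/K).$$
The hidden constant does not depend on $K\geq1$, so this is false for large $K$.
Hence, there is no critical instance, and Lemma~\ref{lem:regions} completes the proof.
\end{proof}

\section{Application 2: Weight set decomposition}\label{sec:wsd}
In this section, every edge $e$ has a cost vector $c_e\in\R^p$, where $p\geq2$ is fixed.
The weight set is $\Lambda=\{\lambda\in\R^p\colon\lambda>0,\ \sum_i\lambda_i=1\}$.
The cost vector of a spanning tree is an extreme supported non-dominated point if it is the unique minimizer of $\lambda^\top y$ among all such vectors $y$ for some $\lambda\in\Lambda$, cf.\ \cite{seipp}.
On the affine hull of $\Lambda$, the weights $\lambda^\top c_e$ form a $(p-1)$-parametric instance.
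Its regions that meet $\Lambda$ in full dimension correspond to these points and form the weight set decomposition.

\begin{corollary}
A connected graph with $m$ edges and a fixed number $p\geq2$ of objectives has $\O(U)$ extreme supported non-dominated points, where
$$U=m^{(p-1)(2-c/\log(2p))}$$
and $c$ is the constant of Theorem~\ref{thm:graphs}.
For simple planar graphs, this also holds with $U=m^{15(p-1)/8}\log^{(p-1)/2}m$.
In both cases, the weight set decomposition can be computed with $\O(m^4U)$ arithmetic operations.
\end{corollary}
\begin{proof}
The bounds follow from Theorems~\ref{thm:graphs} and~\ref{thm:planar}.
For the algorithm, we use the classical traversal of adjacent regions, cf.\ \cite{gal}.
The region of a tree is described by fewer than $m^2$ inequalities, one for each non-tree edge and each tree edge on its fundamental cycle.
For each inequality, a linear program of fixed dimension decides whether it defines a facet that meets $\Lambda$ in a relative interior point of the facet, and finds such a point.
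This takes $\O(m^2)$ operations by \cite{megiddo}.

We then run the greedy algorithm at this point, breaking ties first by the derivative along the outer normal and then by the derivatives along a fixed basis of directions.
This yields a tree of the region on the other side of the facet.
The first tree is found by the same tie-breaking at an arbitrary point of $\Lambda$.
Known regions are recognized by their cost vectors, which we keep in a search tree.
As $\Lambda$ is convex, all regions are reached, at a cost of $\O(m^4)$ operations each.
\end{proof}
For all sufficiently large $p$, this running time is asymptotically smaller than the bound $\O(m^{2p-2}\log n)$ of \cite{hr}.
For simple planar graphs, $p\geq34$ suffices.

\section{Conclusion}
This article shows that the arrangement of the separating hyperplanes overestimates the size of a solution of the multi-parametric minimum spanning tree problem, by $\Omega(p/\log p)$ in the exponent for all graphs and by essentially $p/8$ for planar graphs.
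The logarithm enters only through the number of simplices in Lemma~\ref{lem:cut}.
A cover with $2^{CdT}$ simplices in Theorem~\ref{thm:cover} would give a linear saving for all graphs.
We have not determined the true exponent.
It also remains open whether arbitrary matroids admit a saving that grows with $p$, since our construction of the cover relies on the cut structure of graphs.

\end{document}
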